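# How Often Must Competing Sellers Re-Estimate Demand? Sharp Limits for Price Competition with $s$-Concave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sellers who compete in prices for $T$ periods under unknown single-index demand, with $s$-concave links and contractive best responses. Bracale et al. (2025a) obtain regret $\widetilde O(N^{3/2}T^{5/7})$ in this model from one exploration phase, whose Gaussian prices may leave the feasible range. We prove that, with feasible prices, the minimax regret of one exploration phase is $\widetilde\Theta(\min\{T,\,2^{2N/7}T^{5/7}\})$. The exponent $5/7$ is therefore optimal, and the dependence on $N$ is exponential. We then let sellers update their estimates several times. For any fixed number of updates, a market with $\log_2T$ sellers loses exactly one update compared with a market of bounded size. For $\log T\le N\le T^{1/10}$, we show that $\Theta(\log\log T+\sqrt{\log N})$ updates are necessary and sufficient for the optimal regret $\widetilde\Theta(\sqrt T)$. The lower bounds hold even for a planner who sees every seller's demand.

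## 1 Introduction

Demand models are refitted far less often than prices are posted. The simplest practice is to experiment for a while, fit once, and use the fitted model thereafter. Bracale et al. (2025a) analyze such a policy for competing sellers. In their model, the mean demand of seller $i$ is an unknown increasing $s$-concave function $\psi_i$ of an unknown index $\langle\theta_i,p\rangle$ of all prices. They bound each seller's regret by $\widetilde O(N^{3/2}T^{5/7})$ and the final distance to the Nash equilibrium (NE) by $\widetilde O(N^{3/4}T^{-1/7})$.

We determine how far these guarantees can be improved, first with one fit and then with $M$ fits. In the standard batched bandit problems, about $\log\log T$ fits are as good as fitting in every period. Here that rule fails: when $N$ is a small power of $T$, the correct number is of order $\sqrt{\log T}$.

**The Role of Price Bounds.** Seller $i$ must learn the slope of $\psi_i$ at her equilibrium index. She can raise her index by cutting her price, but only down to her price floor. Higher values are observed only when her rivals move in the right pattern. The equilibrium can be such a pattern, and an experiment planned in advance cannot try all patterns.

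The same obstruction recurs at smaller scales. What one update reveals can determine which group of sellers is out of reach in the next experiment. We show that a market can hold a chain of $M$ such groups when it has $e^{\Omega(M^2)}$ sellers, and we give a policy showing that this order is the worst possible.

## 2 Related Literature and Contributions

**Learning Under Price Competition.** Regret $\widetilde O(\sqrt T)$ is known for linear demand (Li et al., 2024). Bracale et al. (2025b) obtain $\widetilde O(N^2\sqrt T)$ for a *known* link by refitting in every period. For general smooth demand satisfying a stability condition, Light and Wang (2026) obtain mean squared price error $\widetilde O(T^{-1/2})$ from repeated local experiments in a market of fixed size. Ba et al. (2025) prove this rate for strongly monotone games. The rate $\sqrt T$ is thus not our contribution. These works do not bound from below the number of updates needed to reach it.

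**Semiparametric Pricing.** With one seller and exogenous covariates, the exponent $5/7$ appears in Fan et al. (2024), and adaptive policies improve on it (see Fan et al., 2026). In our problem the covariates are rivals' prices, and their relevant value is an unknown equilibrium.

**Limited Adaptivity.** The $\log\log T$ rule appears in Perchet et al. (2016), Gao et al. (2019) and Jiang and Ma (2024). Duchi et al. (2018) study batched convex optimization, and Brânzei and Li (2022) study fixed points in rounds. For bounded $N$, our exponents come from a nested-perturbation recursion of the kind used in this literature. Our contribution is the dependence on $N$.

**Borrowed Ideas.** Our local experiments are the simultaneous perturbations of Spall (1992). Measuring errors in a weighted $\ell_q$ norm adapted to a contraction follows Munos (2007). Obtaining a square root of a logarithm from the size of a depth-$M$ tree is familiar from Kuhn et al. (2016).

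### 2.1 Summary of Key Contributions

**One update.** We find the minimax regret up to powers of $\log T$, jointly in $N$ and $T$ (Theorem 5.1). The exponential dependence on $N$ persists without noise and with interior equilibria (Proposition 5.2).

**A fixed number of updates.** We find the minimax regret for every $M$, up to factors polynomial in $N$ and $\log T$ (Theorem 5.1).

**Updates needed for optimal regret.** Having only $M$ updates costs a factor $N^{\Theta(1/M)}$, up to logarithms, when $\log\log T\ll M\ll\sqrt{\log N}$. This cost disappears at $M\asymp\sqrt{\log N}$ (Theorem 5.4 and Corollary 5.5).

**General Notation.** The constants $c,C>0$ depend only on $(s,L,B)$ below and may change from line to line. Numbered constants are fixed. Absolute values and inequalities of vectors and matrices are entrywise. We take $T\ge3$ and write $\ell=\log(NT)$.

## 3 Problem Formulation

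In period $t$ the sellers post $p^{(t)}\in\mathcal P=[2,3]^N$, and seller $i$ observes
$$y_i^{(t)}=\psi_i(\langle\theta_i,p^{(t)}\rangle)+\varepsilon_i^{(t)}.$$
Here $\theta_{ii}=-1$ and $\theta_{ij}=\gamma_{ij}$ for $j\ne i$, and we put $\gamma_{ii}=0$. As in Bracale et al. (2025a), the cross-effects $\gamma_{ij}$ may have either sign. The noise vectors are i.i.d. over time and independent of the policy's randomization. Their coordinates are centered, $1$-sub-Gaussian and possibly dependent.

**Individual Regret.** Let $\operatorname{rev}_i(p)=p_i\psi_i(\langle\theta_i,p\rangle)$, and define
$$\operatorname{gap}_i(p)=\max_{z\in[2,3]}\operatorname{rev}_i(z,p_{-i})-\operatorname{rev}_i(p),\qquad \operatorname{Reg}_i(T)=\mathbb E\sum_{t\le T}\operatorname{gap}_i(p^{(t)}).$$

**Policies With $M$ Updates.** Such a policy has a random seed and times $0=t_0\le t_1\le\dots\le t_{M+1}=T$. Let $\mathcal F_k$ be generated by the seed and all sellers' data up to time $t_k$. The time $t_k$ and the prices in *batch $k$*, meaning the periods $t_{k-1}<t\le t_k$, must be $\mathcal F_{k-1}$-measurable. Batch lengths may thus depend on the data, and prices may change in every period.

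The policy of Bracale et al. (2025a), run with any exploration law on $\mathcal P$, has $M=1$. Its best-response iterations use no new demand data.

### 3.1 Main Assumptions

Fix known constants $s\in(-1,1)$, $L\in(0,1)$ and $B\ge5$. Let $\varphi_i(u)=u+\psi_i(u)/\psi_i'(u)$.

**Assumption 3.1.** For each $i$, on $\mathcal U_i=\{\langle\theta_i,p\rangle:p\in\mathcal P\}$:

- (a) $\psi_i\in C^2$, $\ 1/B\le\psi_i,\psi_i'\le B$, and $|\psi_i''|\le B$;
- (b) $\partial_{p_i}^2\operatorname{rev}_i\le-1/B$ throughout $\mathcal P$;
- (c) $\varphi_i'\ge1+s$, which is equivalent to $s$-concavity of $\psi_i$;
- (d) $\|\gamma_i\|_1\,|1-1/\varphi_i'|\le L$.

These are the regularity, strong concavity, shape and contraction conditions of Bracale et al. (2025a), imposed on the indices that feasible prices can produce. Condition (a) gives $\|\theta_i\|_1\le B^2$. Hence normalizing $\|\theta_i\|_2=1$, as they do, would change only constants.

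A *market* is a family $(\theta_i,\psi_i)_{i\le N}$ satisfying Assumption 3.1. We study
$$\mathcal R_M(N,T)=\inf_{\text{policies with }M\text{ updates}}\ \sup_{\text{markets, noise laws}}\ \max_i\operatorname{Reg}_i(T).$$

**Nash Equilibrium.** Define the markup $F_i(p)=(\psi_i/\psi_i')(\langle\theta_i,p\rangle)$, and let $\Pi$ clip each coordinate to $[2,3]$. Since $\partial_{p_i}\operatorname{rev}_i=\psi_i'\cdot(F_i-p_i)$, the equilibria are the fixed points of $\Pi F$. An equilibrium $p^*$ exists by Brouwer's theorem and is unique by part (1) below.

**Lemma 3.2.** Let $A=\max\{1,1/(1+s)\}$ and $G_{ij}=|\gamma_{ij}|\min\{A,L/\|\gamma_i\|_1\}$. The row sums of $G$ are at most $L$, and the following hold.

1. For all $p\in\mathcal P$, $\ |p-p^*|\le G|p-p^*|+A\,|p-\Pi F(p)|$.
2. Every policy satisfies $\max_i\mathbb E\sum_t(p_i^{(t)}-p_i^*)^2\le C\max_i\operatorname{Reg}_i(T)$.
3. Suppose $\|p-p^*\|_\infty\le r$, and either $p_i=p_i^*$ or $|F_i(p^*)-p_i^*|\le r$. Then $\operatorname{gap}_i(p)\le Cr^2$.

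## 4 Proposed Algorithm

Our policies track the markets consistent with the data and experiment near their equilibria. The lemmas of this section are proved in Appendix C.

**Lemma 4.1 (Probes).** Let $z\in\mathcal P$, $S\subseteq[N]$ and $0<h\le B^2$. There is a non-adaptive experiment, called a *probe of accuracy $h$ at $z$*, with these properties.

- It lasts at most $C\ell h^{-4}$ periods.
- Its prices are feasible, lie within $h$ of $z$ in each coordinate, and equal $z$ outside $S$.
- It reports estimates of $F_i(z)$ and $\gamma_{ij}$ for $i,j\in S$, taking values in a finite set.
- With probability at least $1-T^{-2}$, all estimation errors are at most $h$.

At most $T$ probes are completed, so inaccurate probes add $O(1)$ to the expected regret. We work from now on under the event that all probes are accurate.

**Candidates and Widths.** A *candidate* is a market that matches every report so far to within its accuracy. The true market is a candidate. A candidate has an equilibrium $\tilde p$ and an equilibrium markup $\tilde\mu=\tilde F(\tilde p)$, with $\tilde p=\Pi\tilde\mu$. Let $X$ be the set of candidate equilibria.

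Seller $i$ is *settled* if $\tilde\mu_i\le2$ for all candidates, or $\tilde\mu_i\ge3$ for all candidates. Her *width* $d_i$ is $0$ if she is settled, and $\sup\tilde\mu_i-\inf\tilde\mu_i$ otherwise. Widths start below $B^2$ and never increase. Any two points of $X$ differ by at most $d$ entrywise, and unsettled sellers have $|\tilde\mu_i-\tilde p_i|\le d_i$.

Probes take $S$ to be the unsettled sellers, which initially means everyone. By Lemma 3.2(3), if $\|d\|_\infty\le r$ and $h\le r$, then
$$\text{a probe of accuracy $h$ at a point of $X$ costs each seller at most }C\ell r^2h^{-4}.\tag{1}$$

**Slopes.** The first batch contains a probe of some accuracy $h_0$ at the center of $\mathcal P$. After that batch we fix one candidate. We call its index matrix $\hat\Theta$, with rows $\hat\theta_i$, and its matrix from Lemma 3.2 $\hat G$. From then on, every candidate satisfies $\|\tilde\theta_i-\hat\theta_i\|_1\le\eta:=2Nh_0$. Define
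$$P=\frac{1-L}{B^2}\,|\hat\Theta|\,(I-\hat G)^{-1},\qquad \pi=\frac1N\mathbf 1^\top\sum_{k\ge0}2^{-k-1}P^k .$$
The matrix $P$ is nonnegative, has row sums at most $1$, and satisfies $I\le|\hat\Theta|\le CP$.

**Covering the Indices.** For a finite set $Z$, let $e_i(p)=\min_{z\in Z}|\langle\hat\theta_i,p-z\rangle|$.

**Lemma 4.2.** Suppose $\|d\|_\infty\le r$. Let a batch probe with accuracy $h$ every point of a set $Z$ that lies within sup-distance $r$ of $p^*$. Then the new widths satisfy
$$d^+\le CPe(p^*)+C(h+\eta r)\mathbf 1.$$

**Lemma 4.3.** Suppose $\|d\|_\infty\le r$, $h\le r$ and $\epsilon\in(0,1]$. For every probability vector $\omega$ there is a nonempty $Z\subseteq X$ with $|Z|\le Cr/(h\epsilon)$ such that
$$\sum_{i:\,e_i(p)>h}\omega_i\le\epsilon\quad\text{for all }p\in X.$$

Covering every seller requires $\epsilon<1/N$ and costs a factor $N$. We avoid this factor by covering most sellers, with weights that favor those whose index is most uncertain. Given $\|d\|_\infty\le r=\rho T^{-1/4}$, put
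$$\epsilon=\rho^{-1/10},\qquad h=\epsilon r,\qquad q=\lceil2\log(2N)/\log(1/\epsilon)\rceil .$$
An *epoch* consists of $2q$ batches. Each batch applies Lemma 4.3 with the weights $\omega_i\propto\pi_i(|\hat\Theta|d)_i^q$, computed from the current widths, and probes $Z$ with accuracy $h$. If $d=0$, any weights will do.

**Lemma 4.4 (Epochs).** There is $C_1\ge2$ such that the following holds. If $\eta\le2T^{-1/40}$, $\rho\le B^2T^{1/4}$ and $\log\rho\ge C_1\sqrt{\log2N}$, then an epoch ends with $\|d\|_\infty\le\rho^{39/40}T^{-1/4}$. It costs each seller at most $Cq\ell\sqrt T\rho^{-7/5}$.

**Lemma 4.5 (Halving).** If $\|d\|_\infty\le r\le B^2$, then at most $C$ batches achieve $\|d\|_\infty\le r/2$, at a cost of at most $C\ell r^{-2}$ per seller.

> **Algorithm 1 (Weighted Index Covering).** Input: a threshold $x\ge C_1\sqrt{\log 2N}$.
>
> 1. Estimate the slopes with $h_0=T^{-1/8}$, and set $\rho=B^2T^{1/4}$.
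> 2. While $\log\rho>x$, run an epoch and replace $\rho$ by $\rho^{39/40}$.
> 3. While $\rho>1$, run the halving procedure and replace $\rho$ by $\rho/2$.
> 4. Post a point of $X$ in all remaining periods.

The policy stops when the horizon ends. If no candidate remains, it posts arbitrary prices.

**Remark 4.6 (Private demand).** Seller $i$ computes her reports from her own demand and the public prices. Since they take finitely many values, she can announce them through one posted price. This costs $O(1)$ per update, so our upper bounds also hold when demand is private. We make no claim of computational efficiency.

## 5 Regret Analysis

### 5.1 A Fixed Number of Updates

Define
$$\alpha_M=\frac1{2-(3/5)^M},\qquad\nu_M=\frac25\Big(\frac35\Big)^{M-1},\qquad\Phi_M=\min\Big\{T^{\alpha_{M-1}},\ \big(2^{\nu_MN}T\big)^{\alpha_M}\Big\}.$$
The first two cases are $\Phi_1=\min\{T,2^{2N/7}T^{5/7}\}$ and $\Phi_2=\min\{T^{5/7},2^{6N/41}T^{25/41}\}$.

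**Theorem 5.1.** Let $M\ge1$ and $N>8M$.

1. **Minimax regret.** We have
$$\frac{(c/M)^{2M}}{\log^2T}\,\Phi_M\ \le\ \mathcal R_M(N,T)\ \le\ (CN)^{3M}\ell\,\Phi_M .$$
For $M=1$, the upper bound improves to $C\,\Phi_1\log^2T$.
2. **Convergence to NE.** Suppose a one-update policy has worst-case regret at most $R\in[1,T]$. Then in some market
$$\mathbb E\|p^{(T)}-p^*\|_\infty\ge\frac{c}{\log T}\min\{1,2^N/R\}^{1/5}.$$

For fixed $N\ge 9$, no one-update policy improves the exponent $5/7$ of Bracale et al. (2025a). No one-update policy that attains it improves their exponent $1/7$.

For fixed $M$, the regret is $\widetilde\Theta(T^{\alpha_M})$ when $N>8M$ is bounded. It is $\widetilde\Theta(T^{\alpha_{M-1}})$ when $N=\lceil\log_2T\rceil$. In this sense competition costs exactly one update.

**Proposition 5.2.** If $T\le\frac12e^{(N-1)/128}$, every one-update policy has worst-case regret at least $cT$. This remains true without noise, and over markets whose equilibrium prices all lie in $[2+c,3-c]$.

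**Remark 5.3 (The factor $N^{3/2}$).** These results do not contradict the theorem of Bracale et al. (2025a), which assumes Gaussian exploration on all of $\mathbb R^N$. Their Remark D.1 argues that the resulting infeasible prices are immaterial in practice. Proposition 5.2 shows that they are essential to any one-update guarantee that is sublinear in $T$ and polynomial in $N$.

### 5.2 The Number of Updates Needed for Optimal Regret

**Theorem 5.4.** For all $M$ and $N$ we have $\mathcal R_M\ge c\sqrt T$. If $M\ge C\log T$, then $\mathcal R_M\le C\sqrt T\log(NT)$. For $2\le N\le T^{1/10}$, the following also hold.

1. If $M\le c\sqrt{\log N}$, then $\mathcal R_M\ge N^{1/(8M)}\sqrt T$.
2. If $M\ge C\log\log T$, then $\mathcal R_M\le CN^{C/M}\sqrt T\log T$.
3. If $M\ge C(\log\log T+\sqrt{\log N})$, then $\mathcal R_M\le C\sqrt T\log T$.

**Corollary 5.5.** Let $T$ be large and $\log T\le N\le T^{1/10}$. The least $M$ with $\mathcal R_M(N,T)\le\sqrt T\log^2T$ is
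$$\Theta\big(\log\log T+\sqrt{\log N}\big).$$

## 6 Future Research Directions

Our hard markets use cross-effects of both signs. The construction behind Theorem 5.4(1) also places equilibrium prices at or near the floor. It remains open how many updates are needed when all products are substitutes. A second question concerns $N>T^{1/10}$, where our bound on the slope error is too weak for Algorithm 1. Finally, it would be useful to attain the optimal number of updates with a polynomial-time policy.

# Appendix

## A Proof of Lemma 3.2

**(1)** Put $v=p-p^*$. By the mean value theorem, $F_i(p)-F_i(p^*)=a(\langle\gamma_i,v\rangle-v_i)$, where $a=\varphi_i'(u)-1$ for some $u\in\mathcal U_i$. Clipping multiplies this difference by some $\vartheta\in[0,1]$. Therefore
$$(1+\vartheta a)v_i=\vartheta a\langle\gamma_i,v\rangle+p_i-\Pi F_i(p).$$
We have $1+\vartheta a\ge1/A$ and
$$\frac{|\vartheta a|}{1+\vartheta a}\le\frac{|a|}{1+a}=\Big|1-\frac1{\varphi_i'(u)}\Big|\le\min\Big\{A,\frac L{\|\gamma_i\|_1}\Big\}.$$
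Dividing by $1+\vartheta a$ gives the claim.

**(2)** Put $g=\Pi F_i(p)-p_i$. Then $g\,\partial_{p_i}\operatorname{rev}_i(p)\ge g^2/B$, while $|\partial^2_{p_i}\operatorname{rev}_i|\le5B$. The feasible move from $p_i$ to $p_i+g/(5B^2)$ shows that $\operatorname{gap}_i(p)\ge cg^2$.

Now take the norm $(\mathbb E\sum_t(\cdot)^2)^{1/2}$ in each coordinate of part (1). The largest norm $Y$ on the left satisfies $Y\le LY+C\max_i\operatorname{Reg}_i(T)^{1/2}$, which gives the claim.

**(3)** In either case, $\partial_{p_i}\operatorname{rev}_i(p^*)(z-p_i)\le Cr|z-p_i|$ for all $z\in[2,3]$. The same holds with the derivative taken at $p$, since $\partial_{p_i}\operatorname{rev}_i$ is $C$-Lipschitz in the sup norm. By Assumption 3.1(b), moving to $z$ gains at most $Cr|z-p_i|-(z-p_i)^2/(2B)\le Cr^2$. ∎

## B Lower Bounds

The noise is independent standard Gaussian unless stated otherwise. We use the following form of Le Cam's argument.

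**Two-point principle.** Suppose the equilibria of two markets differ by $\delta$ in coordinate $i$, and the two laws of the price path are within total variation $1/2$. In every period, the probabilities of $|p_i^{(t)}-p_i^*|\ge\delta/2$ in the two markets then sum to at least $1/2$. By Lemma 3.2(2), the worst-case regret is at least $cT\delta^2$. Also, $\mathbb E|p_i^{(T)}-p_i^*|\ge\delta/8$ in one of the two markets.

### B.1 Plain and Bumped Sellers

Write $x=p-2\cdot\mathbf 1\in[0,1]^N$ and $\kappa=L/2$. Each seller has a *signal* $w_i(x)=\langle\gamma_i,x\rangle+\text{const}$, with $\|\gamma_i\|_1\le L$ and values in $[-1/2,2]$. Her mean demand is
$$2+u+f_i(u),\qquad u=w_i(x)-x_i .$$
The price floor gives $u\le w_i(x)$. A *plain* seller has $f_i=0$, and her best response is $x_i=\max\{w_i,0\}/2$.

**Lemma B.1.** There is a constant $\Lambda\ge2$ with the following property. For $0<a\le1/4$ and $0<\delta\le a/(2\Lambda)$, there is a smooth function $f$, called an *$(a,\delta)$-bump*, supported in $[a-\Lambda\delta,a+\Lambda\delta]$ and with $|f|\le\Lambda\delta^2$. A seller with this $f$ satisfies Assumption 3.1, and her best response to the signal $2a$ is $a+\delta$.

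*Proof.* Fix a smooth $\zeta$ supported in $[-1/2,1/2]$ with $|\zeta|\le1$, $\zeta(0)=0$ and $\zeta'(0)=1$. Set
$$f(u)=-\frac{2\Lambda\delta^2}{2+a+\delta}\,\zeta\Big(\frac{u-a+\delta}{\Lambda\delta}\Big).$$
The support and size bounds are immediate, and $\|f\|_{C^2}\le C/\Lambda$.

A plain seller has $\psi\in[1/2,4]$, $\psi'=1$, $\partial_{p_i}^2\operatorname{rev}_i=-2$ and $\varphi'=2$. For large $\Lambda$, the bumped seller therefore satisfies (a), (b) and $\varphi'\ge\max\{1,1+s\}$. The last inequality gives (c). It also gives (d), because $\|\gamma_i\|_1\le L$.

At $w=2a$ and $x_i=a+\delta$ we have $u=a-\delta$, $f(u)=0$ and $f'(u)=-2\delta/(2+a+\delta)$. So the first-order condition $2+u+f(u)=(2+x_i)(1+f'(u))$ holds. ∎

We pad any construction to $N$ sellers by adding plain sellers with constant signals.

**Proof that $\mathcal R_M\ge c\sqrt T$.** Take a seller with constant signal $1/2$, either plain or with a $(1/4,\delta)$-bump, where $\delta=T^{-1/4}/(8\Lambda)$. By Pinsker's inequality, the total variation is at most $\sqrt T\Lambda\delta^2/2\le1/2$. Apply the two-point principle. ∎

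### B.2 Proof of Proposition 5.2

Let $m=N-1$ and $v\in\{\pm1\}^m$. Each seller $j\le m$ is plain with constant signal $1+v_j/2$, so $x_j^*=1/2+v_j/4$. The last seller has signal
$$w(x)=\frac\kappa m\sum_{j\le m}v_j(x_j-1/2).$$
At equilibrium this equals $2a$, where $a=\kappa/8$. She is either plain or has an $(a,\delta)$-bump with $\delta=a/(2\Lambda)$. In both markets the equilibrium is at a constant distance from the boundary.

The bump affects demand only when $w(x)\ge a/2$. For fixed $x$ and uniformly random $v$, Hoeffding's inequality bounds the probability of this event by $e^{-m/128}$. The first batch does not depend on the market. Hence, for some $v$, it avoids the bump with probability at least $1-Te^{-m/128}\ge1/2$.

Couple the two markets through the same seed and noise. When the first batch avoids the bump, the whole price paths coincide. The two-point principle gives regret $cT$, whatever the noise law. ∎

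### B.3 A Cascade of Hidden Bumps

**Proposition B.2.** There is $c_0\in(0,1)$ with the following property. Let $m\ge1$, let $b\ge2$ be a power of two, and suppose
$$N\ge m+(b^2+2b)\sum_{k=0}^{M-1}(b-1)^{2k}.$$
Let an $M$-update policy have worst-case regret at most $R$. Put $K_0=2^m$, $K_k=(b-1)^2$ for $k\ge1$, $r_0=\kappa/(8m)$ and $\rho_0=r_0\sqrt R$. Suppose $\rho_1,\dots,\rho_M>0$ satisfy
$$\rho_k\le c_0\rho_{k-1},\qquad M^3b\,\rho_k^5\le c_0K_{k-1}\rho_{k-1}^3\qquad(1\le k\le M).\tag{2}$$
Then $R^2\ge cT\rho_M^2$, and in some market $\mathbb E\|p^{(T)}-p^*\|_\infty\ge\rho_M/\sqrt R$.

*Proof.* Put $r_k=\rho_k/\sqrt R$ and $\Lambda'=32\Lambda/\kappa^2$. Taking $c_0\le1/(2\Lambda')$, condition (2) gives
$$\Lambda'r_k\le r_{k-1}/2,\qquad M^3bR\,r_k^5\le c_0K_{k-1}r_{k-1}^3.\tag{3}$$

**Step 1: The network.** Take $v\in\{0,1\}^m$ and $a_0\in[r_0,2r_0]$. There are $m$ plain *root* sellers with constant signals $2v_j$, so $x_j^*=v_j$.

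The other sellers form a tree of *cells* with $M$ levels. Each cell contains:

- $b$ *row* sellers and $b$ *column* sellers, who all share one signal, called the signal of the cell;
- $b^2$ plain *relays*, where relay $(j,l)$ has price $x_{jl}$ and signal $\kappa(x_j^{\rm row}-x_l^{\rm col})$.

The top cell $\mathcal C_1$ has signal $2a_0-\frac\kappa m\sum_{j\le m}|x_j-v_j|$, which is affine on the cube.

Let $H_1,\dots,H_{b-1}\in\{\pm1\}^b$ be the nonconstant rows of a Sylvester–Hadamard matrix. Each cell of level less than $M$ has $(b-1)^2$ children. Child $(I,I')$ has signal
$$\frac\kappa{b^2}\sum_{j,l}H_I(j)H_{I'}(l)\,x_{jl},\tag{4}$$
where the sum is over the relays of its parent.

All signals meet the requirements of Section B.1. The network is acyclic, so its equilibrium can be computed from the top down. In a cell without bumps, all row and column prices agree at equilibrium, and hence all relays have $x^*_{jl}=0$.

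**Step 2: The markets.** Let $\mathcal M_0$ have no bumps. Suppose that $\mathcal M_{k-1}$ has no bumps at level $k$ or deeper. Suppose also that it has a distinguished level-$k$ cell $\mathcal C_k$ with equilibrium signal $2a_{k-1}$, where $a_{k-1}\in[r_{k-1},2r_{k-1}]$.

Choose $J,J'\in\{1,\dots,b-1\}$ and $a_k\in[r_k,2r_k]$, and put $\delta_k=16a_k/\kappa^2$. To form $\mathcal M_k$, give an $(a_{k-1},\delta_k)$-bump to the row sellers $j$ of $\mathcal C_k$ with $H_J(j)=1$ and to its column sellers $l$ with $H_{J'}(l)=-1$. Lemma B.1 applies because $\Lambda\delta_k\le\Lambda'r_k\le a_{k-1}/2$.

The equilibrium prices of the bumped sellers rise by $\delta_k$. The relays of $\mathcal C_k$ therefore have
$$x_{jl}^*=\frac{\kappa\delta_k}2\cdot\frac{1+H_J(j)}2\cdot\frac{1+H_{J'}(l)}2 .$$
If $k<M$, then (4) shows that child $(J,J')$ has equilibrium signal $\kappa^2\delta_k/8=2a_k$. This child is $\mathcal C_{k+1}$. We write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation in $\mathcal M_k$.

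**Step 3: Choosing a rarely visited branch.** Let $w$ be the signal of $\mathcal C_k$. Let $V_k$ count the pairs $(t,i)$ such that $t\le t_k$, seller $i$ is a row or column seller of $\mathcal C_k$, and
$$|w(x^{(t)})-x_i^{(t)}-a_{k-1}|\le\Lambda'r_k.\tag{5}$$
Up to time $t_k$, only these observations can have different means in $\mathcal M_{k-1}$ and $\mathcal M_k$. The count $V_k$ is $\mathcal F_{k-1}$-measurable, and its definition uses only the choices that define $\mathcal M_{k-1}$. Since $x_i\ge0$, condition (5) forces $w(x^{(t)})\ge r_{k-1}/2$.

Set $\mathbb P_{-1}=\mathbb P_0$. We make the choices in order so that
$$\mathbb E_{k-2}V_k\le\frac{CbR\,r_k}{K_{k-1}r_{k-1}^3}\qquad(1\le k\le M).\tag{6}$$

*The case $k=1$.* The first batch has the same law in all markets. Some markets have $x_1^*=0$ and others have $x_1^*=1$, so Lemma 3.2(2) gives $\mathbb Et_1\le CR$.

For fixed $x$, a positive top signal requires $\sum_j|x_j-v_j|<1/2$. This holds for at most one $v$. For that $v$ and each $i$, condition (5) confines $a_0$ to an interval of length $2\Lambda'r_1$. The average of $\mathbb EV_1$ over uniform $(v,a_0)$ is therefore at most $CbR\,2^{-m}r_1/r_0$. Since $r_0\le1$, some choice satisfies (6).

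*The case $k\ge2$.* Here $\mathcal M_{k-2}$ and $\mathcal C_{k-1}$ are already fixed. By Bessel's inequality, the squared signals of the children of $\mathcal C_{k-1}$ sum to at most $b^{-2}\sum_{j,l}x_{jl}^2$.

In $\mathcal M_{k-2}$, these relays have $x^*_{jl}=0$. Lemma 3.2(2) then gives $\mathbb E_{k-2}\sum_t(x_{jl}^{(t)})^2\le CR$ for each of them. So the expected number of pairs (period, child) with signal at least $r_{k-1}/2$ is at most $CR/r_{k-1}^2$.

For each such pair and each of the child's $2b$ row and column sellers, condition (5) confines $a_{k-1}$ to an interval of length $2\Lambda'r_k$. Averaging over the $K_{k-1}$ children and over $a_{k-1}\in[r_{k-1},2r_{k-1}]$ gives a choice satisfying (6). This choice defines $\mathcal M_{k-1}$ and $\mathcal C_k$.

The last choice, which defines $\mathcal M_M$, is arbitrary.

**Step 4: Each batch reveals at most one level.** Let $\Delta_k$ be the total variation distance between $\mathbb P_{k-1}$ and $\mathbb P_k$ on $\mathcal F_k$. Then $\Delta_0=0$. Let $\phi_k=\Lambda\delta_k^2\le Cr_k^2$, and fix $n>0$.

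Define a hybrid law $\mathbb Q$. In a period $t\le t_k$, it uses the demand of $\mathcal M_k$ if the running count of pairs (5), including period $t$, is at most $n$. In every other period it uses $\mathcal M_{k-1}$.

On every path, the squared differences in mean demand between $\mathbb Q$ and $\mathbb P_{k-1}$ sum to at most $n\phi_k^2$. The chain rule for relative entropy and Pinsker's inequality bound their total variation distance by $\sqrt n\,\phi_k/2$. Moreover, $\mathbb Q$ and $\mathbb P_k$ agree on all $\mathcal F_k$-events contained in $\{V_k\le n\}$. Hence
$$\Delta_k\le\mathbb P_{k-1}(V_k>n)+\frac{\sqrt n\,\phi_k}2\le\Delta_{k-1}+\frac{\mathbb E_{k-2}V_k}n+\frac{\sqrt n\,\phi_k}2 .$$
The second inequality uses the $\mathcal F_{k-1}$-measurability of $V_k$.

Take $n=(2M\phi_k)^{-2}$. The last term equals $1/(4M)$. By (3) and (6), the middle term is at most $Cc_0/M$, which is at most $1/(4M)$ for small $c_0$. Summing over $k$ gives $\Delta_M\le1/2$.

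The entire price path is $\mathcal F_M$-measurable. The equilibria of $\mathcal M_{M-1}$ and $\mathcal M_M$ differ by $\delta_M\ge8r_M$ in some coordinate. The two-point principle now gives both conclusions. ∎

### B.4 Lower Bounds in Theorem 5.1

Take a policy with worst-case regret at most $R\in[1,T]$. This range suffices, because $\Phi_M\le T$ and the worst-case regret is always at least $c$.

Apply Proposition B.2 with $b=2$ and $m=\min\{N-8M,\lceil\log_2T\rceil\}$. Put
$$K'=\min\{2^m,R\},\qquad \sigma_1=(K'R^{3/2})^{1/5},\qquad \sigma_k=\sigma_{k-1}^{3/5}\quad(k\ge2).$$
Then $\sqrt R\ge\sigma_1\ge\sigma_2\ge\dots\ge1$, and the numbers $\rho_k=r_0\big(c_0/(2M)\big)^k\sigma_k$ satisfy (2).

Let $K=\min\{2^N,R\}$. We have $K'\ge2^{-8M}K$, and $M\nu_M$ is bounded. Since $\sigma_M^2=(K'R^{3/2})^{\nu_M}$, the proposition gives
$$R^2\ge\frac{(c/M)^{2M}}{\log^2T}\;T\,(KR^{3/2})^{\nu_M}.$$
If $K=R$, solve for $R$ using $2-\frac52\nu_M=1/\alpha_{M-1}$. If $K=2^N$, use $2-\frac32\nu_M=1/\alpha_M$. Since every $\alpha_k\le1$, both cases give the lower bound of part (1).

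For $M=1$ we have $\rho_1/\sqrt R\ge c(K/R)^{1/5}/\log T$, which gives part (2). ∎

### B.5 Proof of Theorem 5.4(1)

Let $b$ be the largest power of two with $4b^{2M}\le N$. For small $c$, the condition $M\le c\sqrt{\log N}$ ensures $b\ge2$. Also $b\ge N^{1/(2M)}/4$. With $m=1$, the construction uses at most $4b^{2M}$ sellers.

Let $R$ be the larger of $\sqrt T$ and the policy's worst-case regret. By Section B.1, $R$ is at most $C$ times that regret. Set
$$\rho_k=r_0c_0^kM^{-3/2}\sqrt b\qquad(1\le k\le M).$$
For $k=1$, condition (2) holds because $b^3\le\sqrt T\le R$. For $k\ge2$ we have $\rho_k=c_0\rho_{k-1}$ and
$$M^3b\,\rho_k^5/\rho_{k-1}^3\le c_0r_0^2b^2\le c_0(b-1)^2.$$
Proposition B.2 shows that the regret is at least $e^{-CM}N^{1/(4M)}\sqrt T$. For small $c$ we have $CM\le(\log N)/(8M)$, which gives the claim. ∎

## C Upper Bounds

### C.1 Proof of Lemma 4.1

Let $h'=ch\le1/4$. For $n=\lceil C\ell h'^{-4}\rceil$ periods, each seller $j\in S$ posts $z_j'+h'\xi_j$. Here $z'_j$ is $z_j$ clipped to $[2+h',3-h']$, and the $\xi_j$ are fresh independent uniform signs.

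Let $u_i=\langle\theta_i,z\rangle$. All observed indices of seller $i$ are within $Ch'$ of $u_i$. Conditioning on the other signs and applying the mean value theorem gives
$$\mathbb Ey_i=\psi_i(u_i)+O(h'),\qquad\mathbb E[y_i\xi_j]/h'=\theta_{ij}\psi_i'(u_i)+O(h').$$
The centered variables $y_i$ and $y_i\xi_j$ are $C$-sub-Gaussian and independent over time. By a union bound, with probability at least $1-T^{-2}$ all their sample means are within $h'^2$ of their expectations.

Clip the resulting estimates of $\psi_i(u_i)$ and $\psi_i'(u_i)$ to $[1/B,B]$, and take ratios. This estimates $F_i(z)$ and $\gamma_{ij}$ to within $Ch'\le h/2$. Finally, round to a finite grid of mesh at most $h/2$ in $[-B^2,B^2]$. ∎

### C.2 Proof of Lemma 4.2

Take a candidate that survives the batch, with markup map $\tilde F$ and equilibrium $\tilde p$. Put $E=e(p^*)+(h+\eta r)\mathbf 1$.

Suppose seller $i$ was unsettled before the batch, and let $z\in Z$ attain $e_i(p^*)$. Both this candidate and the true market match the report at $z$, so $|\tilde F_i(z)-F_i(z)|\le2h$. In both markets the markup is a $C$-Lipschitz function of the index, and the indices at $z$ and $p^*$ differ by at most $e_i(p^*)+\eta r$. Thus
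$$|\tilde F_i(p^*)-F_i(p^*)|\le CE_i.\tag{7}$$

Apply Lemma 3.2(1) to the candidate at the point $p^*$. Using (7), we get
$$|p^*-\tilde p|\le\tilde G|p^*-\tilde p|+CE.$$
In settled coordinates this inequality holds because its left side is zero.

Row $i$ of $G$ is the absolute value of the radial projection of $A\gamma_i$ onto the $\ell_1$ ball of radius $L$. It is therefore a $2A$-Lipschitz function of $\gamma_i$ in $\ell_1$. Replacing $\tilde G$ by $\hat G$ costs at most $C\eta r$ per coordinate, so
$$|p^*-\tilde p|\le C(I-\hat G)^{-1}E.$$

For each seller who was unsettled, (7) now gives
$$|\tilde F_i(\tilde p)-F_i(p^*)|\le C\big(|\hat\Theta|\,|\tilde p-p^*|\big)_i+CE_i\le C(PE)_i.$$
Her new width is at most twice this bound. The argument also covers the first batch, since it uses the slope bound only for surviving candidates. ∎

### C.3 Proof of Lemma 4.3

Start with any one point of $X$. While some $p\in X$ violates the conclusion, add it to $Z$, and charge every seller who had $e_i(p)>h$ before the addition.

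The points charged to seller $i$ have values $\langle\hat\theta_i,p\rangle$ more than $h$ apart, within an interval of length $B^2r$. So she is charged at most $1+B^2r/h$ times. Each addition charges total weight more than $\epsilon$. The process therefore stops with $(|Z|-1)\epsilon\le1+B^2r/h$. ∎

### C.4 Proof of Lemma 4.4

Let $\|v\|_{q,\pi}=(\sum_i\pi_i|v_i|^q)^{1/q}$. We have $\sum_i\pi_i\le1$, $\pi_i\ge1/(2N)$ and $\pi P\le2\pi$. Jensen's inequality and the choice of $q$ give
$$\|Pv\|_{q,\pi}\le2\|v\|_{q,\pi},\qquad\|v\|_{q,\pi}\le\|v\|_\infty\le\epsilon^{-1/2}\|v\|_{q,\pi}.$$

Consider one batch, and put $g=|\hat\Theta|d\le CPd$. Since $p^*$ and $Z$ lie in $X$, we have $e_i(p^*)\le g_i$ for every $i$. By Lemma 4.3, $e_i(p^*)\le h$ outside a set of $\omega$-weight at most $\epsilon$. Therefore
$$\|e(p^*)\|_{q,\pi}\le h+\epsilon^{1/q}\|g\|_{q,\pi}.$$
The hypotheses on $\eta$ and $\rho$ give $\eta\le C\epsilon$. Lemma 4.2 then yields, for a constant $C_2\ge1$,
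$$\|d^+\|_{q,\pi}\le C_2\epsilon^{1/q}\|d\|_{q,\pi}+C_2\epsilon r.\tag{8}$$

By the definition of $q$,
$$\frac{\log(1/\epsilon)}q\ge\min\Big\{\log(1/\epsilon),\ \frac{\log^2(1/\epsilon)}{4\log2N}\Big\}.$$
This is where the threshold $\sqrt{\log N}$ enters. Since $\log(1/\epsilon)\ge\frac{C_1}{10}\sqrt{\log2N}$, a large $C_1$ ensures both $C_2\epsilon^{1/q}\le\frac12\epsilon^{1/(2q)}$ and $3C_2\epsilon^{1/4}\le1$.

Iterating (8) over $2q$ batches gives $\|d\|_{q,\pi}\le3C_2\epsilon r$. Hence
$$\|d\|_\infty\le3C_2\epsilon^{1/2}r\le\epsilon^{1/4}r=\rho^{39/40}T^{-1/4}.$$

Each batch has at most $C\epsilon^{-2}$ probes. By (1), it costs at most $C\ell\epsilon^{-6}r^{-2}=C\ell\sqrt T\rho^{-7/5}$. ∎

### C.5 Proof of Lemma 4.5

Let $\beta=1/(2+B^4)$, so that $\beta\varphi_i'\le1$ in every market. Row $i$ of the Jacobian of $p\mapsto p+\beta(F(p)-p)$ has $\ell_1$ norm
$$1-\beta\varphi_i'+\beta|\varphi_i'-1|\,\|\gamma_i\|_1\le1-c_2,\qquad c_2=\beta(1-L)(1+s).$$
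So $p\mapsto\Pi(p+\beta(F(p)-p))$ is a sup-norm contraction, and it fixes the equilibrium.

Keep $S$ fixed, start from any $z^0\in X$, and let $h=c_3r$. In successive batches, probe $z^k$ with accuracy $h$. Form $z^{k+1}$ by applying the above map to the coordinates in $S$, with the reported markups in place of $F$. Outside $S$, the iterates already agree with every candidate equilibrium. Every surviving candidate therefore satisfies
$$\|z^k-\tilde p\|_\infty\le(1-c_2)^kr+h/c_2.$$
After a constant number of steps, this is at most $2h/c_2$. One more probe locates $\tilde\mu_i$ for each $i\in S$ to within $Ch$. For small $c_3$ this is at most $r/4$, so all widths are at most $r/2$.

All iterates lie within $Cr$ of $p^*$. By Lemma 3.2(3), each probe costs at most $C\ell r^{-2}$. ∎

### C.6 Upper Bounds in Theorem 5.1

Let $R=\Phi_M$, $K=\min\{2^N,R\}$, $\sigma_1=(KR^{3/2})^{1/5}$ and $\sigma_k=\sigma_{k-1}^{3/5}$. The two terms defining $\Phi_M$ cross at $2^N=T^{\alpha_{M-1}}$. Checking each side of this point gives $R^2=T\sigma_M^2$.

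Put $h_k=\sigma_k/\sqrt R$ for $k\ge1$. Then $h_1=(K/R)^{1/5}$, and for $k\ge2$,
$$h_k^5=h_{k-1}^3/R,\qquad R^{-1/5}\le h_k/h_{k-1}\le1.$$

**First batch.** Estimate the slopes with $h_0=R^{-1/4}$. This costs $C\ell R$ and gives $\eta=2NR^{-1/4}$.

If $2^N\le R$, also probe with accuracy $h_1$ a grid of spacing at most $h_1$ on each long diagonal of $\mathcal P$. This costs $C\ell2^Nh_1^{-5}=C\ell R$. Every linear form attains its whole range on one such diagonal, so $e(p^*)\le Ch_1\mathbf 1$. Lemma 4.2 with $r=B^2$ gives $\|d\|_\infty\le CNh_1$.

If $2^N>R$, then $h_1=1$ and the same bound holds trivially.

**Batches $2,\dots,M$.** Suppose $\|d\|_\infty\le r=(CN)^{k-1}h_{k-1}$. Apply Lemma 4.3 with uniform weights, $\epsilon=1/(2N)$ and $h=h_k$, and probe $Z$ with accuracy $h_k$. Every seller is covered. For a sufficiently large fixed $C$, Lemma 4.2 gives $\|d^+\|_\infty\le(CN)^kh_k$. By (1), the batch costs at most
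$$C\ell Nr^3h_k^{-5}\le(CN)^{3k}\ell R.$$

**Last batch.** Post a point of $X$. By Lemma 3.2(3), this costs at most $(CN)^{2M}Th_M^2=(CN)^{2M}R$.

Summing the costs gives the general bound. For $M=1$ and $2^N\le T$, the total is $C(\ell+N^2)R\le CR\log^2T$. For $M=1$ and $2^N>T$, we have $\Phi_1=T$, and every policy has regret at most $CT$. ∎

### C.7 Upper Bounds in Theorem 5.4

For arbitrary $N$, apply Lemma 4.5 from $r=B^2$ until $r\le T^{-1/4}$, and then post a point of $X$. This uses $C\log T$ updates and costs $C\ell\sqrt T$.

Now let $2\le N\le T^{1/10}$ and run Algorithm 1. Step 1 costs $C\ell\sqrt T$ and gives $\eta\le2T^{-1/40}$, so Lemma 4.4 applies. In Step 2, the values of $\log\rho$ decrease geometrically and exceed $x$. Also $q\le1+20\log(2N)/\log\rho$. Steps 1 and 2 therefore use at most
$$C\big(\log\log T+\log(2N)/x\big)$$
updates. Since $q\le C\log\rho$, the sum of $q\rho^{-7/5}$ over all epochs is bounded. So these steps cost $C\ell\sqrt T$ in total. Step 3 uses at most $Cx$ updates, and Steps 3 and 4 together cost $C\ell\sqrt T$.

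Taking $x=C_1\sqrt{\log2N}$ proves part (3).

For part (2), take $x=C_3\log(2N)/M$ with $C_3$ large. If $x<C_1\sqrt{\log2N}$, then $M$ is large enough for part (3) to apply. Otherwise, run the algorithm without Step 3. It uses at most $M$ updates, and Step 4 costs at most $Ce^{2x}\sqrt T\le CN^{C/M}\sqrt T$. ∎

## D Proof of Corollary 5.5

The upper bound follows from Theorem 5.4(3).

For the lower bound, suppose $\mathcal R_M\le\sqrt T\log^2T$. If $M\le\log\log T$, then $N>8M$ for large $T$, and
$$\Phi_M\ge T^{\alpha_M}\ge\sqrt T\exp\!\big(\tfrac14(3/5)^M\log T\big)\ge\sqrt T\exp\!\big(\tfrac14(\log T)^{0.48}\big).$$
For large $T$, this contradicts the lower bound of Theorem 5.1. Hence $M>\log\log T$.

If also $M\le c\sqrt{\log N}$, Theorem 5.4(1) gives
$$\frac{\log N}{8M}\le2\log\log T<2M,$$
so $M>\frac14\sqrt{\log N}$. In every case, $M\ge c(\log\log T+\sqrt{\log N})$. ∎
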